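\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,array,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Ltx}{\mathcal{L}_n^{\mathrm{TX}}}
\newcommand{\Lro}{\Lambda_{\mathrm{ro}}}

\begin{document}

\title{A Direct Proof of Downlink Stability for Reduced-Overhead MaxWeight in Full-Duplex Integrated Access and Backhaul}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a full-duplex integrated access and backhaul (IAB) tree, a node that is receiving from its parent has fewer ways to transmit, so its service depends on queues upstream.
Cho, Joo, and Roberts proposed Floor-based Reduced-Overhead MaxWeight (FROM) for such networks.
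Using fluid limits, they proved that FROM stabilizes the interior of $\beta$ times the stability region of reduced-overhead policies, where $\beta$ is the smallest ratio of floor rate to peak rate on a backhaul.
Their theorem assumes downlink traffic, i.i.d.\ arrivals with finite second moments, and channels that are i.i.d.\ in time and independent of one another and of the arrivals.
We prove the same theorem, under the same assumptions, by a one-slot drift calculation.
The Lyapunov function counts all bits that have yet to cross a link, and it contains one cross term that cancels the service a node loses while receiving.
The proof uses no fluid limit, concentration inequality, or Markov chain theory.
When the arrival vectors are i.i.d., it also bounds the time-average mean backlog at depth $h$ by $O(\varepsilon^{-h-1})$ as the slack $\varepsilon$ in the load tends to zero.
\end{abstract}

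\begin{IEEEkeywords}
Integrated access and backhaul, full-duplex, MaxWeight scheduling, Lyapunov drift, stability.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Millimeter-wave cellular networks need many base stations, and integrated access and backhaul (IAB) lets most of them reach the core network over wireless hops.
A full-duplex IAB node can receive on one antenna panel while it transmits on others.
However, each transmitting panel adds self-interference and lowers the rate of the incoming backhaul.
Scheduling decisions at neighboring nodes are therefore coupled.

The back-pressure policy of \cite{TE} is throughput-optimal in multi-hop networks, but it solves a network-wide optimization in every slot.
Local policies avoid this cost.
For half-duplex IAB trees, \cite{GHW} determined the stability region of a class of local policies and introduced a local max-weight rule with a queue-length requirement on backhauls.
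For full-duplex trees, Cho, Joo, and Roberts \cite{CJR} introduced Floor-based Reduced-Overhead MaxWeight (FROM), in which each node values an outgoing backhaul at the lowest rate that the child's choice can produce.
Their main theorem \cite[Theorem~6]{CJR} concerns downlink traffic with i.i.d.\ arrivals of finite variance and independent i.i.d.\ channels.
It states that FROM stabilizes the interior of $\beta\Lro$, where $\Lro$ is the stability region of reduced-overhead policies and $\beta$ is the smallest floor-to-peak ratio of a backhaul rate.

Guarantees of this kind do not follow from the single-hop theory.
Indeed, \cite{BDW} showed that MaxWeight with plain queue-length weights can be unstable in a subcritical multi-hop network.
Positive results are often obtained from fluid limits \cite{Dai,DM}.
For example, \cite{JJS} analyzed schedulers without per-flow information by a hop-by-hop induction in the fluid model.
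The proof in \cite{CJR}, which is the only proof of the FROM theorem known to us, has the same form.
It waits for the fluid queues above a node to drain, and then bounds the fraction of time that the node spends receiving.

Other studies work directly with the stochastic network.
\cite{GNT} derived bounds on mean backlog by summing a one-slot drift inequality.
\cite{KM} used quadratic Lyapunov functions with cross terms between buffers, and \cite{DS} built network-wide Lyapunov functions from local quadratic ones.
Counting the work that is still upstream of a server is a classical device in this literature.
Adding a correction term to cancel a part of the drift that is controlled only on average is the idea behind perturbed Lyapunov functions \cite{Kushner}.

Two features of FROM stand in the way of a direct drift argument.
The arrivals at a relay are its parent's departures, and the slots in which the relay must receive are also chosen by its parent.
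Both depend on the upstream queues.
We remove the first difficulty by replacing each queue with the number of bits in the network that have yet to cross the link.
We remove the second by charging the relay in advance for every bit that it has yet to receive.
The price is set so that each slot of reception refunds at least the expected weighted service lost in that slot.
The frequency of reception then drops out of the calculation.

This paper makes two contributions, both in the downlink setting just described.
\begin{enumerate}
\item We give a self-contained proof of the FROM stability theorem. It consists of one identity, two one-slot inequalities, and a telescoping sum.
\item For i.i.d.\ arrival vectors, the same calculation gives an explicit bound on the time-average mean backlog at every node.
\end{enumerate}

Section~\ref{sec:model} describes the network, and Section~\ref{sec:policy} defines FROM and states the theorem.
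Section~\ref{sec:comparison} compares the two proofs and identifies what is taken from \cite{CJR}.
Section~\ref{sec:conclusion} closes the paper, and the appendices contain the complete proofs.

\section{System Model}\label{sec:model}

We use the downlink model of \cite{CJR}.
The network is a finite tree of IAB nodes and user equipments (UEs), rooted at the donor $r$.
Let $\mathcal L$ be its set of downlinks.
A downlink is an access link if it ends at a UE and a backhaul if it ends at an IAB.
An IAB $n$ has depth $h_n$, with $h_r=0$, and a set $\Ltx$ of outgoing downlinks.
If $n\ne r$, it also has an incoming backhaul $b_n$ from its parent $\pr(n)$.

\subsection{Structure of IAB}

In slot $t\in\mathbb Z_+$, each link has a channel state from a finite set, which may indicate an outage, and an activation $s_\ell(t)\in\{0,1\}$.
Each link uses a fixed panel at each of its IAB endpoints.
Let $m_n=\sum_{\ell\in\Ltx}s_\ell$ count the transmitting panels of $n$.
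A schedule is feasible if no link in outage is active, no panel serves two active links, and $m_n\le m_n^{\max}$ whenever $b_n$ is active.
The limit $m_n^{\max}$ is a constant.

For $\theta\in\{0,1\}$, let $\mathcal S_n^\theta(t)$ be the set of activations of $\Ltx$ that the constraints at $n$ allow when $s_{b_n}=\theta$.
The root always has $\theta=0$.
We need only three properties of these sets.
They depend only on the channel states of $\Ltx$, they are closed under switching links off, and $\mathcal S_n^1(t)\subseteq\mathcal S_n^0(t)$.

Let $c_\ell(t)$ be the service offered on $\ell$, which is zero when $\ell$ is inactive.
An active access link offers $R_\ell(t)$ bits, as determined by its own channel state.
An active backhaul $b_n$ offers $R_{b_n}^{\mathrm{BH}}(m_n)$ bits, where $R_{b_n}^{\mathrm{BH}}$ is a fixed non-increasing function.
Its floor rate is $R_{b_n}^-=R_{b_n}^{\mathrm{BH}}(m_n^{\max})>0$, and its peak rate is $R_{b_n}^+=R_{b_n}^{\mathrm{BH}}(0)$.
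Set
\begin{equation}
\beta=\min_{n\ne r}R_{b_n}^-/R_{b_n}^+,
\end{equation}
or $\beta=1$ if the donor is the only IAB.

Write $R_\ell^-(t)$ for $R_\ell(t)$ on an access link and for the constant $R_\ell^-$ on a backhaul.
Let $R$ be a positive integer that bounds all rates.
Every feasible schedule then satisfies
\begin{equation}\label{eq:rates}
\beta c_\ell(t)\le R_\ell^-(t)s_\ell(t)\le c_\ell(t)\le R,\qquad \ell\in\mathcal L.
\end{equation}

\subsection{Queueing Model}

Each of finitely many flows $f$ travels from the donor to a UE.
In slot $t$, $A_f(t)\ge0$ bits of flow $f$ arrive at the donor, with mean $\lambda_f$.
Let $\mathcal F_\ell$ be the set of flows that use $\ell$, and let $\lambda_\ell=\sum_{f\in\mathcal F_\ell}\lambda_f$.
At an IAB $n$ on the route of $f$, the queue evolves as
\begin{equation}\label{eq:queue}
q_n^f(t+1)=q_n^f(t)-d_n^f(t)+
\begin{cases}
A_f(t),&n=r,\\
d_{\pr(n)}^f(t),&n\ne r,
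\end{cases}
\end{equation}
where $0\le d_n^f(t)\le q_n^f(t)$.
The initial queues are arbitrary and fixed.

For $\ell\in\Ltx$, the aggregate queue and departures are
\begin{align}
Q_\ell(t)&=\sum_{f\in\mathcal F_\ell}q_n^f(t),\\
D_\ell(t)&=\sum_{f\in\mathcal F_\ell}d_n^f(t)=\min\{Q_\ell(t),c_\ell(t)\}.\label{eq:departure}
\end{align}
The departures may be divided among the flows in any non-anticipating way.
A bold symbol with subscript $n$, such as $\bm Q_n$, $\bm D_n$, or $\bm\lambda_n$, denotes the corresponding vector indexed by $\Ltx$.

\begin{definition}
The network is stable if, for every IAB $n$,
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\|\bm Q_n(t)\|_1<\infty.
\]
\end{definition}

\section{Reduced-Overhead Policy}\label{sec:policy}

A reduced-overhead policy schedules the IABs from the root downward.
Node $n$ learns its parent's decision $\theta=s_{b_n}(t)$ and picks an element of $\mathcal S_n^\theta(t)$ without consulting its children.

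\subsection{Floor-Based Reduced-Overhead MaxWeight}

Call an access link eligible if $Q_\ell(t)>0$, and a backhaul eligible if $Q_\ell(t)\ge\lceil R_\ell^-\rceil$.
Under FROM, node $n$ maximizes
\begin{equation}\label{eq:FROM}
\sum_{\ell\in\Ltx}Q_\ell(t)R_\ell^-(t)s_\ell
+\theta\,Q_{b_n}(t)R_{b_n}^{\mathrm{BH}}(m_n)
\end{equation}
over the elements of $\mathcal S_n^\theta(t)$ that activate only eligible links.
The last term is absent at the root.
A node may break ties in any way that uses only its own information and private randomness.

\subsection{Stability Region of Reduced-Overhead Policies}

\begin{assumption}\label{as:iid}
\leavevmode
\begin{enumerate}
\item The channel states of each link are i.i.d.\ over slots. The channel processes are mutually independent and independent of the arrivals.
\item The arrival vectors $(A_f(t))_f$ are i.i.d.\ over slots and have finite second moments.
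\end{enumerate}
\end{assumption}

A reduced-overhead rule $d$ makes each node's choice a fixed function of $\theta$ and of the current channel states of its incident links.
These may include the states of the idle uplinks, to which Assumption~\ref{as:iid} also applies.
Let $c_\ell^d(t)$ be the service offered under $d$.
The region $\Lro$ consists of all $\bm\lambda=(\lambda_f)_f\ge0$ for which some
\begin{equation}\label{eq:region}
\bar{\bm c}\in\operatorname{Conv}\bigl\{(\E\,c_\ell^d(t))_{\ell\in\mathcal L}: d\text{ is a rule}\bigr\}
\end{equation}
satisfies $\lambda_\ell\le\bar c_\ell$ for every $\ell\in\mathcal L$.
As in \cite{CJR}, $\bm\lambda\in\operatorname{int}(\beta\Lro)$ means that $\bm\lambda+\varepsilon\bm1\in\beta\Lro$ for some $\varepsilon>0$.
Every topological interior point has this property.

\subsection{Stability Region of FROM}

The first assertion below is the theorem of Cho, Joo, and Roberts.
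The bound is a by-product of the new proof.

\begin{theorem}\label{thm:main}
With downlink traffic and under Assumption~\ref{as:iid}, FROM stabilizes every $\bm\lambda\in\operatorname{int}(\beta\Lro)$.
More precisely, if $\bm\lambda+\varepsilon\bm1\in\beta\Lro$ with $\varepsilon>0$, then every IAB $n$ satisfies
\begin{equation}\label{eq:bound}
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\|\bm Q_n(t)\|_1
\le\sum_{j=1}^{h_n+1}\Bigl(\frac C\varepsilon\Bigr)^j,
\end{equation}
where $C$ depends only on the network and on the first two moments of $\sum_fA_f(0)$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

Part~2 of Assumption~\ref{as:iid} is the reading of \cite[Assumption~2]{CJR} that gives the Markov structure used there through \cite{DM}.
Taken literally, that assumption constrains each flow separately and allows dependence between different flows in different slots.
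A short supplement covers this reading as well.

\begin{proposition}\label{prop:dependent}
The stability assertion of Theorem~\ref{thm:main} remains true if part~2 of Assumption~\ref{as:iid} is weakened to the following: for each $f$, the sequence $(A_f(t))_t$ is i.i.d.\ with a finite second moment.
\end{proposition}
\begin{proof}
The proof is in Appendix~\ref{app:dependent}.
\end{proof}

\section{Comparison With the Fluid-Limit Proof}\label{sec:comparison}

Our proof assigns to node $n$ the Lyapunov function
\begin{equation}\label{eq:V}
V_n=\tfrac12\|\bm Z_n\|_2^2+\pi(\bm Z_n)\,Z_{b_n}.
\end{equation}
Here $Z_\ell$ is the number of bits in the network that have yet to cross $\ell$.
The price $\pi$ is the expected weight that $n$ loses in a slot of reception, divided by $R_{b_n}^-$.
Eligibility ensures that such a slot removes at least $R_{b_n}^-$ bits from $Z_{b_n}$, so the second term pays for the service missing from the first.

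Several one-slot ingredients come from \cite[Appendix~D]{CJR} and are proved again here.
They are the expected maximum weights in the two modes, the independence of the parent's decision from the child's outgoing channels, the comparison with a rule $d$, and the estimates that follow from eligibility.
The order of induction is also the same.
The new step is to combine these ingredients through \eqref{eq:V}, which makes every limiting argument of that proof unnecessary.
Table~\ref{tab:comparison} lists the replacements.

\begin{table}[t]
\centering
\caption{Steps of the Two Proofs}
\label{tab:comparison}
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabularx}{\columnwidth}{@{}>{\raggedright\arraybackslash}p{0.2\columnwidth}>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}p{0.23\columnwidth}@{}}
\hline
\textbf{Step} & \textbf{Proof in \cite{CJR}} & \textbf{This proof}\\
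\hline
Arrivals at a relay & Per-flow conservation after the upstream fluid queues drain & Exact balance \eqref{eq:balance}\\
Slots spent receiving & Bound on the fluid activation rate of the backhaul & Cancellation \eqref{eq:identity}\\
From one slot to the long run & Subsequential fluid limits, a martingale, Azuma--Hoeffding, Borel--Cantelli, and differentiation at regular times & Telescoping sum \eqref{eq:sum}\\
Bounded mean backlog & Uniform draining times and the theorem of Dai and Meyn \cite{DM} & Read off from \eqref{eq:sum}\\
\hline
\end{tabularx}
\end{table}

\section{Conclusion}\label{sec:conclusion}

The downlink stability of FROM under i.i.d.\ arrivals and independent i.i.d.\ channels follows from a one-slot drift inequality, once each node is charged for the bits that it has yet to receive.
The resulting backlog bound loses a factor of order $1/\varepsilon$ at each hop, and we do not claim that this is sharp.
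As in \cite{CJR}, joint uplink and downlink traffic is not covered.

\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\bm\lambda+\varepsilon\bm1\in\beta\Lro$.
Write $\E_t$ for expectation given the history before slot $t$, which determines the queues at time $t$.
Fix an IAB $n$ and write $b=b_n$.
At the root, every quantity with subscript $b$ is taken to be zero.
We omit the argument $t$ where no confusion can arise.

\emph{Cumulative backlog.}
For $\ell\in\Ltx$, let $Z_\ell$ be the sum of $q_a^f$ over all $f\in\mathcal F_\ell$ and all IABs $a$ on the path from $r$ to $n$, both ends included.
Summing \eqref{eq:queue} along this path cancels the internal transfers.
Hence, on every downlink,
\begin{equation}\label{eq:balance}
Z_\ell(t+1)-Z_\ell(t)=\sum_{f\in\mathcal F_\ell}A_f(t)-D_\ell(t).
\end{equation}
Each flow that enters $n$ over $b$ leaves over exactly one link of $\Ltx$, so
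\begin{equation}\label{eq:close}
\bm Z_n\ge\bm Q_n,\qquad \|\bm Z_n-\bm Q_n\|_1=Z_b\ge Q_b.
\end{equation}

\emph{Price of reception.}
For $\bm x\ge0$ indexed by $\Ltx$, define
\begin{align*}
W_\theta(\bm x,t)&=\max_{\bm s\in\mathcal S_n^\theta(t)}\sum_{\ell\in\Ltx}x_\ell R_\ell^-(t)s_\ell,\\
M_\theta(\bm x)&=\E\,W_\theta(\bm x,t),\\
\pi(\bm x)&=\bigl(M_0(\bm x)-M_1(\bm x)\bigr)/R_b^-,
\end{align*}
with $\pi=0$ at the root.
Since $\mathcal S_n^1(t)\subseteq\mathcal S_n^0(t)$, we have $\pi\ge0$.
Each $W_\theta(\cdot,t)$ is $R$-Lipschitz for $\|\cdot\|_1$.
Thus $\pi$ is $K$-Lipschitz, where $K=\max_{a\ne r}2R/R_{b_a}^-$ (or $K=0$ if there is no backhaul), and $\pi(\bm0)=0$.

Under FROM or any rule $d$, the decision $s_b(t)$ depends on the current channels only through links incident to strict ancestors of $n$.
None of these links is in $\Ltx$.
Given the history, $s_b(t)$ is therefore independent of the current channel states of $\Ltx$, and these states have their unconditional law.
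Let $p=\E_ts_b(t)$.
For any $\bm x\ge0$ determined by the history,
\begin{align}
&\E_t\bigl[W_{s_b}(\bm x,t)+\pi(\bm x)R_b^-s_b\bigr]\nonumber\\
&\quad=(1-p)M_0(\bm x)+pM_1(\bm x)+p\bigl(M_0(\bm x)-M_1(\bm x)\bigr)\nonumber\\
&\quad=M_0(\bm x).\label{eq:identity}
\end{align}
The result does not depend on $p$.
We apply this identity first to the rules and then to FROM.

\begin{lemma}\label{lem:load}
If $\bm x\ge0$ vanishes on the links that carry no flow, then
\[
\bm x\cdot\bm\lambda_n+\pi(\bm x)\lambda_b\le M_0(\bm x)-\varepsilon\|\bm x\|_1.
\]
\end{lemma}
\begin{proof}
Under a rule $d$, the first inequality in \eqref{eq:rates} gives
\[
\beta\bigl(\bm x\cdot\bm c_n^d+\pi(\bm x)c_b^d\bigr)\le W_{s_b}(\bm x,t)+\pi(\bm x)R_b^-s_b.
\]
Take expectations using \eqref{eq:identity}, and then take convex combinations.
Every $\bar{\bm c}$ in \eqref{eq:region} thus satisfies
\[
\beta\bigl(\bm x\cdot\bar{\bm c}_n+\pi(\bm x)\bar c_b\bigr)\le M_0(\bm x).
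\]
By hypothesis, one such vector has $\beta\bar c_\ell\ge\lambda_\ell+\varepsilon|\mathcal F_\ell|$ for all $\ell\in\mathcal L$.
Substituting this bound proves the lemma.
\end{proof}

\begin{lemma}\label{lem:service}
Under FROM,
\[
\E_t\bigl[\bm Z_n\cdot\bm D_n+\pi(\bm Z_n)D_b\bigr]\ge M_0(\bm Z_n)-2RZ_b-2|\mathcal L|R^2.
\]
\end{lemma}
\begin{proof}
Take an activation that attains $W_{s_b}(\bm Q_n,t)$ and switch off the links with $Q_\ell<R$.
This costs at most $R^2$ per link and leaves only eligible links, so the result is a candidate in \eqref{eq:FROM}.
The last term of \eqref{eq:FROM} always lies in $[0,RQ_b]$.
Hence the activation chosen by FROM satisfies
\[
\sum_{\ell\in\Ltx}Q_\ell R_\ell^-(t)s_\ell\ge W_{s_b}(\bm Q_n,t)-RQ_b-|\mathcal L|R^2.
\]
Next, $Q_\ell D_\ell\ge Q_\ell R_\ell^-(t)s_\ell-R^2$ on every link.
Indeed, if $Q_\ell\ge R$, then $D_\ell=c_\ell\ge R_\ell^-(t)s_\ell$, and otherwise the right side is negative.
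Combining these bounds with \eqref{eq:close} and the Lipschitz property of $W_\theta$ gives
\begin{align*}
\bm Z_n\cdot\bm D_n\ge\bm Q_n\cdot\bm D_n
&\ge W_{s_b}(\bm Q_n,t)-RQ_b-2|\mathcal L|R^2\\
&\ge W_{s_b}(\bm Z_n,t)-2RZ_b-2|\mathcal L|R^2.
\end{align*}
Finally, if $b$ is active, then it is eligible, so $Q_b$ and $c_b$ are both at least $R_b^-$.
Thus $D_b\ge R_b^-s_b$ by \eqref{eq:departure}.
Add $\pi(\bm Z_n)$ times this inequality to the last display and apply \eqref{eq:identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $V_n=\tfrac12\|\bm Z_n\|_2^2+\pi(\bm Z_n)Z_b\ge0$, as in \eqref{eq:V}.
It has a finite mean in every slot, because $\pi(\bm x)\le K\|\bm x\|_1$ and the arrivals have finite second moments.
Writing $\Delta$ for the change from slot $t$ to slot $t+1$, we have
\begin{align}
\Delta V_n={}&\bm Z_n\cdot\Delta\bm Z_n+\pi(\bm Z_n)\Delta Z_b\nonumber\\
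&+\tfrac12\|\Delta\bm Z_n\|_2^2+(Z_b+\Delta Z_b)\,\Delta\bigl[\pi(\bm Z_n)\bigr].\label{eq:expand}
\end{align}
By \eqref{eq:balance}, the first line has conditional mean
\[
\bm Z_n\cdot\bm\lambda_n+\pi(\bm Z_n)\lambda_b-\E_t\bigl[\bm Z_n\cdot\bm D_n+\pi(\bm Z_n)D_b\bigr].
\]
Apply Lemma~\ref{lem:load} with $\bm x=\bm Z_n$, together with Lemma~\ref{lem:service}.
The terms $M_0(\bm Z_n)$ cancel, so this mean is at most
\[
-\varepsilon\|\bm Z_n\|_1+2RZ_b+2|\mathcal L|R^2.
\]
For the second line, let $\xi=\sum_fA_f(t)+|\mathcal L|R\ge1$, which is independent of the history.
By \eqref{eq:balance}, both $\|\Delta\bm Z_n\|_1$ and $|\Delta Z_b|$ are at most $\xi$.
The second line of \eqref{eq:expand} is therefore at most $\tfrac12\xi^2+K\xi(Z_b+\xi)$.
With $C=2|\mathcal L|R^2+(K+1)\E[\xi^2]$, we obtain
\begin{equation}\label{eq:drift}
\E_t\Delta V_n\le-\varepsilon\|\bm Z_n\|_1+C(1+Z_b).
\end{equation}
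Take expectations, sum over $t<T$, and use $V_n(T)\ge0$:
\begin{equation}\label{eq:sum}
\varepsilon\sum_{t<T}\E\|\bm Z_n(t)\|_1\le\E V_n(0)+C\sum_{t<T}\bigl(1+\E Z_b(t)\bigr).
\end{equation}
Let $z_n=\limsup_{T\to\infty}T^{-1}\sum_{t<T}\E\|\bm Z_n(t)\|_1$.
We bound $z_n$ by induction on the depth.

\emph{Base case.}
At the root, $Z_b=0$, so \eqref{eq:sum} gives $z_r\le C/\varepsilon$.

\emph{Induction step.}
For $n\ne r$, $Z_b$ is a coordinate of $\bm Z_{\pr(n)}$, so \eqref{eq:sum} gives $z_n\le(C/\varepsilon)(1+z_{\pr(n)})$.

Hence $z_n\le\sum_{j=1}^{h_n+1}(C/\varepsilon)^j$.
Since $\bm Q_n\le\bm Z_n$, this proves \eqref{eq:bound}.
\end{proof}

\section{Proof of Proposition~\ref{prop:dependent}}\label{app:dependent}

The idea is to count bursts in $Z_\ell$ before they arrive.
This changes only the Lyapunov function, not the network or the policy.
Put $\eta=\varepsilon/2$ and $\lambda_f'=\lambda_f+\eta$.
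For a horizon $T$, define $Y_f(T)=0$ and
\[
Y_f(t)=\bigl(Y_f(t+1)+A_f(t)-\lambda_f'\bigr)^+,\qquad 0\le t<T.
\]
Since flow $f$ is i.i.d., $Y_f(t+1)$ is independent of $A_f(t)$.
Squaring, taking expectations, and summing, as in Kingman's bound \cite{Kingman}, gives
\[
\E\bigl[Y_f(0)^2\bigr]+2\eta\sum_{t=1}^T\E Y_f(t)\le T\,\E\bigl[(A_f(0)-\lambda_f')^2\bigr].
\]
Thus $\E[Y_f(0)^2]$ and $\sum_{t<T}\E Y_f(t)$ are both $O(T)$.

Now repeat Appendix~\ref{app:main} with three changes.
Include all arrivals, past and future, in the history.
Add $\sum_{f\in\mathcal F_\ell}Y_f(t)$ to each $Z_\ell(t)$.
At the root, set $Z_b(t)=\sum_fY_f(t)$ and keep $\pi=0$.

Then \eqref{eq:close} still holds.
So do \eqref{eq:identity} and Lemma~\ref{lem:service}, because the channels are independent of the arrivals.
The balance \eqref{eq:balance} holds with $A_f(t)$ replaced by
\[
A_f(t)+Y_f(t+1)-Y_f(t)=\min\{A_f(t)+Y_f(t+1),\lambda_f'\},
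\]
which lies in $[0,\lambda_f']$.
Since $\bm Z_n$ and $\pi$ are nonnegative, we may bound this quantity by $\lambda_f'$ in the first line of \eqref{eq:expand}.
Lemma~\ref{lem:load} applies to $\bm\lambda'$ with slack $\eta$, and $\xi$ can be taken to be the constant $\sum_f\lambda_f'+|\mathcal L|R$.
Hence \eqref{eq:drift} for $t<T$, and with it \eqref{eq:sum}, hold with $\eta$ in place of $\varepsilon$ and a constant $C$ that does not depend on $T$.

By the bounds on $Y_f$, we have $\E V_n(0)=O(T)$ at every node and $\sum_{t<T}\E Z_b(t)=O(T)$ at the root.
Induction on the depth in \eqref{eq:sum} gives $\sum_{t<T}\E\|\bm Z_n(t)\|_1=O(T)$ for every $n$.
Since $\bm Q_n\le\bm Z_n$, the network is stable.
\hfill$\square$

\end{document}
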